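\documentclass[reprint,aps,prl,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\erf}[1]{Eq.~\eqref{#1}}

\begin{document}

\title{The Minimal Expected Work of an Arbitrary Finite-Dimensional Quantum Computation, up to a Logarithmic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wolpert expressed the minimal expected work of a classical computation as the mean log-ratio of the computation to a posterior over its inputs. For quantum computations the resulting Landauer cost is known to be unattainable in general. Here I find what replaces it for a single use of any quantum channel on $d$ degenerate levels. It is the Belavkin--Staszewski operator relative entropy between the channel and a reverse channel, averaged over the input state and minimized over reverse channels. First I show that this is exactly the minimal expected work in the Gibbs-preserving model with a fluctuating classical battery. Next I consider devices made of a driven unitary and a finite heat bath, with diamond-norm error $\epsilon>0$. The $\epsilon$-smoothed formula, a finite-dimensional convex program, bounds their work from below, and an explicit device attains it to within $kT[\ln((1+3\ln d)/\epsilon)+7]$. For some channels the term $\ln(1/\epsilon)$ is necessary. I also determine when the formula equals the Landauer cost, for full-rank input and output states. Finally, for many parallel uses with vanishing diamond-norm error, I obtain the exact work per use on every IID input, attained by one sequence of devices for all such inputs at once.
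\end{abstract}

\maketitle

Landauer's argument assigns a work cost of $kT\ln2$ to the erasure of a bit~\cite{landauer}. Wolpert~\cite{wolpert} extended it to any noisy classical computation $\pi(y\mid x)$ (see also~\cite{maroney,turgut}). Suppose that the machine is built around a posterior $G(x\mid y)$ and that its inputs have distribution $P$. His main result is that, apart from entropies internal to the logical states, the expected work is
\begin{equation}
kT\sum_{x,y}P(x)\,\pi(y\mid x)\ln\frac{\pi(y\mid x)}{G(x\mid y)} .
\label{eq:classical}
\end{equation}
The best $G$ is the Bayes posterior of $P$. It gives the generalized Landauer cost, $kT$ times the drop in entropy. The penalty for using the wrong posterior has since been developed into a general theory of mismatch cost, classical and quantum~\cite{kw17,riechers,kw21}. That theory describes how the dissipation of a given device depends on its input, but not which devices exist.

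For quantum computations this matters. Bedingham and Maroney~\cite{bm} proved that a quantum operation generally costs more than the drop in von Neumann entropy. Their lower bound on the excess comes from Pinsker's inequality and never exceeds $2kT$, and they left open the problem of finding an optimal protocol.

Other work has settled neighboring questions. Faist et al.~\cite{fdor,fr} found the \emph{deterministic} work of one use of a channel when Gibbs-preserving maps are free. Alexander~\cite{alexander} showed that such maps can themselves be expensive under thermal operations. Douglas~\cite{douglas} characterized the least entropy that a channel must add to its environment, as an infimum over extensions of unbounded dimension for which no means of computation is claimed. For many parallel uses, Faist, Berta and Brand\~ao~\cite{fbb} showed that the deterministic work per use is the Landauer cost of the worst input. Faist~\cite{faist26} lowered this to the Landauer cost of the actual input, at the price of dephasing the computation. None of these gives a formula like \erf{eq:classical} for the expected work of a single quantum computation.

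In this paper I derive such a formula for every channel on a finite-dimensional system. The posterior becomes a reverse channel, and the log-ratio becomes the operator form of the Belavkin--Staszewski relative entropy~\cite{bs,fk,ff}. The formula is exact in the Gibbs-preserving model with fluctuating work. For a unitary acting on a finite bath, with error $\epsilon$, its smoothed version is correct to within $O(\log(n/\epsilon))\,kT$ on $n$ qubits, whereas the work itself ranges over $\pm nkT\ln2$. Like \erf{eq:classical}, it also gives the work on inputs for which the machine was not designed. As an application, I find the exact price of removing the dephasing from the many-copy protocol of~\cite{faist26}, for degenerate Hamiltonians.

Bai, Buscemi and Scarani~\cite{bbs} have proposed a Belavkin--Staszewski divergence as a \emph{definition} of quantum entropy production. It compares different operators, with the reverse process fixed to be a Petz map. Here the divergence is derived, as the solution of a minimization of work.

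Following~\cite{wolpert}, I call whoever builds the machine its ``designer'' and whoever supplies its input its ``user''. Proofs not given in the text are in the Supplementary Material (SM).

$ $

\noindent\emph{Problem setup} --- Energies are in units of $kT$. The \textbf{processor} has Hilbert space $\mathbb C^d$ with $2\le d<\infty$, and I write $\ell=\ln d$. A \textbf{computation} $\pi$ is a channel on the processor, i.e., a completely positive trace-preserving map. A user is a density matrix $\rho$, and $S$ is the von Neumann entropy. In operator inequalities, numbers stand for multiples of the identity.

A \textbf{device} consists of a finite-dimensional bath with Hamiltonian $H$, initially in its Gibbs state $\gamma$ and uncorrelated with the processor, together with any unitary $U$ on the processor and bath. This is the model of Reeb and Wolf~\cite{rw}. The device runs the channel $\pi'(\rho)=\tr_{\rm bath}U(\rho\otimes\gamma)U^\dagger$, and its \textbf{error} is $\frac12\|\pi'-\pi\|_\diamond$. The expected heat delivered to the bath is linear in $\rho$, so it equals $\tr\rho Q$ for a Hermitian \textbf{heat operator} $Q$. I take the processor's levels to be degenerate at the start and the end, so that expected work equals expected heat. (For other Hamiltonians, all results below hold for the heat.) Write $W_\epsilon(\pi,\rho)$ for the infimum of $\tr\rho Q$ over devices with error at most $\epsilon$.

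I also use a more permissive model. An \textbf{ideal implementation} of $\pi$ is a finite family of operators $K_i$ and real numbers $q_i$ such that $\pi(X)=\sum_iK_iXK_i^\dagger$ and
\begin{equation}
\sum_i e^{-q_i}K_iK_i^\dagger\le 1 .
\label{eq:kraft}
\end{equation}
In branch $i$ a classical battery supplies work $q_i$, regardless of its charge. \erf{eq:kraft} says that the joint map on processor and battery does not increase their Gibbs weight. This is the fluctuating-work version~\cite{amop} of the Gibbs-preserving model of~\cite{fdor,fr}; classical forms of the inequality appear in~\cite{turgut,kw20}. The expected work is $\tr\rho C$, where $C=\sum_iq_iK_i^\dagger K_i$ is the \textbf{cost operator}.

$ $

\noindent\emph{The work of a quantum posterior} --- Let $J=\sum_{x,x'}\ket x\bra{x'}\otimes\pi(\ket x\bra{x'})$ be the Choi matrix of $\pi$, with tensor factors ``in'' and ``out''. It obeys $\tr_{\rm out}J=1$. Define a \textbf{posterior} to be a positive definite matrix $G$ on the same space with $\tr_{\rm in}G=1$. Up to a transpose, this is the Choi matrix of a channel from outputs to inputs. With $\varphi(t)=t\ln t$ and $\varphi(0)=0$, set
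\begin{align}
\Omega_G&=\Big(\tr_{\rm out}\big[G^{1/2}\varphi(G^{-1/2}JG^{-1/2})G^{1/2}\big]\Big)^{T},
\label{eq:OmegaG}\\
\Omega(\pi,\rho)&=\inf_G\,\tr\rho\,\Omega_G .
\label{eq:Omega}
\end{align}

The first result is that the $\Omega_G$ describe everything the designer can achieve in the ideal model. \emph{Every $\Omega_G$ is the cost operator of an ideal implementation of $\pi$. Conversely, let $C$ be the cost operator of any ideal implementation of $\pi$, or the heat operator of any device that runs $\pi$ exactly. Then for every $\delta>0$ there is a posterior $G$ with}
\begin{equation}
C\ge\Omega_G-\delta .
\label{eq:converse}
\end{equation}
So $\Omega(\pi,\rho)$ is exactly the infimum of the expected work in the ideal model.

For a classical computation, $J$ is diagonal with entries $\pi(y\mid x)$. If $G$ and $\rho$ are diagonal too, then $\tr\rho\,\Omega_G$ is \erf{eq:classical}; posteriors with zero entries arise as limits. Applying this to microstates multiplies $\pi$ and $G$ by the distributions within the final and initial macrostates, respectively, which restores the internal entropy terms in Eq.~(7) of~\cite{wolpert}.

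$ $

\noindent\emph{Overview of the device} --- The machine of~\cite{wolpert} begins by copying its input, which a quantum machine cannot do. I use instead a sequence of collisions with small thermal systems, as in~\cite{scarani}. Start from an ideal implementation with $r$ branches, and let $\bar q_i$ be the point of $[-\ell,\ell]$ nearest to $q_i$.

\noindent\emph{I ---} The bath contains a \textbf{flag} qubit with a large gap, so that it almost certainly starts at $0$. It also contains \textbf{cells} $s=1,\dots,N$. Cell $s$ has a level $\ket0$ of energy $0$, and levels $\ket1,\dots,\ket r$ of energies $\bar q_i+\Delta_s$.

\noindent\emph{II ---} The cells meet the processor in turn. Each collision exchanges
\[
\ket0_{\rm flag}\,\ket\psi\,\ket0\;\longleftrightarrow\;\ket1_{\rm flag}\sum_iK_i\ket\psi\,\ket i
\]
for all $\psi$, and fixes every vector orthogonal to these.

\noindent\emph{III ---} By the last collision the flag is almost certainly $1$, and it is flipped back.

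A forward jump in step (II) applies $\pi$ exactly. \erf{eq:kraft} suppresses backward jumps by a factor of order $e^{-\Delta_s}$, whatever the state of the processor. The bias $\Delta_s$ is raised just fast enough for their total probability to stay small. The result is that \emph{for every $\pi$, every posterior $G$ and every $0<\epsilon\le1$, there is a device with error at most $\epsilon$ and heat operator}
\begin{equation}
Q\le\Omega_G+\ln\!\Big(\frac1\epsilon+\ln d\Big)+6 .
\label{eq:device}
\end{equation}
Since this is an operator inequality, one device obeys it for all users. (For deterministic work, one-shot protocols with an overhead logarithmic in the error were obtained by conditional erasure in~\cite{fbb}.)

To compare the two bounds at the same error, let $\Omega_\epsilon(\pi,\rho)$ be the infimum of $\Omega(\pi',\rho)$ over channels $\pi'$ with $\frac12\|\pi'-\pi\|_\diamond\le\epsilon$. The right side of \erf{eq:OmegaG} is jointly convex in $J$ and $G$~\cite{eng}, so $\Omega_\epsilon$ is a convex program in two $d^2\times d^2$ matrices. The main result of this paper is that \emph{for every $\pi$, every $\rho$ and every $0<\epsilon\le1$,}
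\begin{equation}
0\le W_\epsilon(\pi,\rho)-\Omega_\epsilon(\pi,\rho)\le\ln\frac{1+3\ln d}{\epsilon}+7 .
\label{eq:main}
\end{equation}

For classical computations, quasi-static protocols need no additive term~\cite{wolpert,bm}. In the quantum case one is needed. \emph{For every $0<\epsilon\le1/2$ there are $\pi$ and $\rho$, with $d=\lceil1/\epsilon\rceil^2$, such that $\Omega(\pi,\rho)=0$ and}
\begin{equation}
\ln(1/\epsilon)-16\le W_\epsilon(\pi,\rho)\le\ln(1/\epsilon)+7 .
\label{eq:sharp}
\end{equation}
So the coefficient of $\ln(1/\epsilon)$ in Eqs.~\eqref{eq:device} and~\eqref{eq:main} is optimal.

$ $

\noindent\emph{Comparison with the Landauer cost} --- Write $L(\pi,\rho)=S(\rho)-S(\pi(\rho))$. Let $\pi^c(\rho)$ be the matrix with entries $\tr K_i\rho K_j^\dagger$, which is the state that $\pi$ leaks to its environment. Whether $\pi^c(\sigma)=\pi^c(\rho)$ does not depend on the choice of Kraus operators. Define
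\[
F(\pi,\rho)=\max\{L(\pi,\sigma):\pi^c(\sigma)=\pi^c(\rho)\},
\]
where $\sigma$ ranges over states. The battery is part of the environment, so it must charge the same amount to users whom the environment cannot tell apart. This gives
\begin{equation}
L(\pi,\rho)\le F(\pi,\rho)\le\Omega(\pi,\rho).
\label{eq:chain}
\end{equation}
When $\rho$ and $\pi(\rho)$ have full rank,
\begin{equation}
\Omega=L\iff\big[J,\;\rho^T\otimes\pi(\rho)^{-1}\big]=0 .
\label{eq:criterion}
\end{equation}
That a device needs this symmetry in order to reach $L$ is essentially the observation of~\cite{bm}. \erf{eq:criterion} shows that it is the only obstruction in the ideal model. The bound by $F$ also survives errors: for all $\pi$, $\rho$ and $0<\epsilon\le1$,
\begin{equation}
\Omega_\epsilon(\pi,\rho)\ge F(\pi,\rho)-7\sqrt\epsilon\,\ln d-2 .
\label{eq:robust}
\end{equation}

As a first example, let $\pi$ read a bit $x$ and write a qubit state $\ket{\psi_x}$, where $c=|\langle\psi_0|\psi_1\rangle|>0$. For $\rho={\rm diag}(p,1-p)$ with $0<p<1$,
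\begin{equation}
\Omega=\min_{t>0}\big[p\ln(1+ct)+(1-p)\ln(1+c/t)\big].
\label{eq:qubit}
\end{equation}
For a fair bit this is $\ln(1+c)$, which is of first order in $c$, whereas $L=c^2/2+O(c^4)$.

As a second example, let $d=m+1$ and $K_j=\ket0\bra j+m^{-1/2}\ket j\bra0$ for $j=1,\dots,m$. Let $\tau$ be uniform on the levels $1,\dots,m$, and let $\rho_p=p\proj0+(1-p)\tau$. Then $\pi(\rho_p)=\rho_{1-p}$, so $L(\pi,\rho_p)=(1-2p)\ln m$. On the other hand $K_j^\dagger K_k=\ket j\bra k+\delta_{jk}\proj0/m$, so $\pi^c(\rho_p)$ does not depend on $p$ and $F(\pi,\rho_p)\ge\ln m$. The choice $q_j=\ln m$ satisfies \erf{eq:kraft}. Therefore
\begin{equation}
\Omega(\pi,\rho_p)=\ln(d-1)\qquad(0\le p\le1).
\label{eq:extensive}
\end{equation}
At $p=1/2$ this computation leaves the user's state unchanged, yet costs almost as much as erasing the whole processor. By \erf{eq:robust} the cost remains proportional to $\ln d$ at small constant error. At $p=1$ the excess $\Omega-L$ is $2\ln(d-1)$, and it can never exceed $2\ln d$.

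$ $

\noindent\emph{Multiple users} --- Since $\tr\rho\,\Omega_G$ is linear in $\rho$, a designer who faces a random user should optimize $G$ for the average state. More can be done if each user submits $n$ independent copies of a state, to be processed together.

\emph{For every $\pi$ there is one sequence of devices for $\pi^{\otimes n}$, with errors tending to zero, whose heat operators obey}
\begin{equation}
\lim_{n\to\infty}\frac1n\tr\rho^{\otimes n}Q_n=F(\pi,\rho)\quad\text{for every }\rho .
\label{eq:rate}
\end{equation}
\emph{No sequence with errors tending to zero has a smaller lower limit at any $\rho$, even if it is designed for that $\rho$.} Errors are still measured in the diamond norm, so the devices must be accurate on all inputs.

The maximum of $F$ over users is the thermodynamic capacity of~\cite{fbb}. The difference $F-L$ is the price of avoiding the dephasing in~\cite{faist26}. It vanishes for every user when $\pi^c$ is injective, and it equals $2p\ln(d-1)$ in the second example above.

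$ $

\noindent\emph{Implications for quantum computers} --- For a processor of a million qubits and error $10^{-6}$, \erf{eq:main} fixes the minimal expected work of any computation to within $36\,kT$. By Eqs.~\eqref{eq:robust} and~\eqref{eq:extensive}, the Landauer cost can understate it by more than $10^6\,kT$. In general, the designer needs the whole channel to predict the work, and not only the input and output states.

These results place no limit on running time, bath size or circuit complexity, and they treat the driving fields as classical. I have not determined whether the $\ln\ln d$ dependence in Eqs.~\eqref{eq:device} and~\eqref{eq:main} is necessary.

\clearpage
\onecolumngrid

\section{Derivation of Eq. 5 of the main text}

For an operator $K$, put $\ket K=\sum_x\ket x\otimes K\ket x$. The $K_i$ are Kraus operators for $\pi$ exactly when $\sum_i\proj{K_i}=J$. Moreover
\[
\tr_{\rm in}\proj K=KK^\dagger,\qquad \tr_{\rm out}\proj K=(K^\dagger K)^T .
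\]
The next two steps adapt Matsumoto's reverse-test characterization of the maximal $f$-divergence~\cite{matsumoto}.

\emph{From a posterior to an ideal implementation.} Take a spectral decomposition $G^{-1/2}JG^{-1/2}=\sum_it_i\proj{v_i}$, keeping only the terms with $t_i>0$. Put $\ket{K_i}=\sqrt{t_i}\,G^{1/2}\ket{v_i}$ and $q_i=\ln t_i$. Then
\[
\sum_i\proj{K_i}=J,\qquad
\sum_ie^{-q_i}\proj{K_i}\le G,\qquad
\sum_iq_i\proj{K_i}=G^{1/2}\varphi(G^{-1/2}JG^{-1/2})G^{1/2}.
\]
Applying $\tr_{\rm in}$ to the second relation gives \erf{eq:kraft}. Applying $\tr_{\rm out}$ to the third shows that the cost operator is $\Omega_G$.

\emph{From an ideal implementation to a posterior.} Put $M=\sum_ie^{-q_i-\delta}\proj{K_i}$, so that $\tr_{\rm in}M\le e^{-\delta}$. Then
\[
G=M+d^{-1}\,1_{\rm in}\otimes(1-\tr_{\rm in}M)
\]
is a posterior. Define $t_i=e^{q_i+\delta}$ and $A_i=t_i^{-1}G^{-1/2}\proj{K_i}G^{-1/2}$. Since $M\le G$, we have $\sum_iA_i\le1$. Add the term $A_*=1-\sum_iA_i$, with $t_*=0$. The function $\varphi$ is operator convex on $[0,\infty)$. So the operator Jensen inequality~\cite{hp}, which holds for positive operators $A_i$ that sum to $1$, gives
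\[
\varphi(G^{-1/2}JG^{-1/2})=\varphi\Big(\sum_it_iA_i\Big)\le\sum_i\varphi(t_i)A_i=\sum_i(q_i+\delta)\,G^{-1/2}\proj{K_i}G^{-1/2}.
\]
Conjugate by $G^{1/2}$, apply $\tr_{\rm out}$ and transpose. The result is $\Omega_G\le C+\delta$.

\emph{From a device to an ideal implementation.} This step is the usual two-point measurement of the bath energy~\cite{gpm}. Let $\ket a$ be an eigenbasis of $H$, with energies $E_a$ and Gibbs probabilities $\gamma_a$. Put $K_{ab}=\sqrt{\gamma_a}\bra bU\ket a$ and $q_{ab}=E_b-E_a$. These are Kraus operators for the channel that the device runs, and their cost operator is $Q$. By unitarity,
\[
\sum_{a,b}e^{-q_{ab}}K_{ab}K_{ab}^\dagger=\sum_b\gamma_b\bra bUU^\dagger\ket b=1 .
\]
This completes the proof of \erf{eq:converse}.

The bound $\Omega(\pi,\rho)$ on the expected heat also holds in the model of~\cite{bm}, which adds a finite auxiliary system whose state $\omega$ is restored on the input $\rho$. Count the auxiliary as part of the bath, with Hamiltonian $-\ln\omega$ on its support; its expected energy change is then zero. The branches that end in the support satisfy \erf{eq:kraft} by the same calculation. The other branches have probability zero on $\rho$. They can be given a large finite price once the remaining prices are raised by an arbitrarily small amount.

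\section{Derivation of Eq. 6 of the main text}

I prove the bound with $\Omega_G$ replaced by the cost operator $C$ of any ideal implementation.

\emph{Clipping.} A positive operator is at most its trace. Hence
\begin{equation}
\sum_iK_iK_i^\dagger\le d,\qquad\sum_ie^{-q_i}K_i^\dagger K_i\le d .
\label{eq:traces}
\end{equation}
The clipped prices obey $e^{-\bar q_i}\le e^{-q_i}+1/d$. They also obey $\bar q_i-q_i\le\max(0,-\ell-q_i)\le e^{-q_i}/(ed)$, since $t\le e^{t-1}$. Writing $\bar C=\sum_i\bar q_iK_i^\dagger K_i$, we get
\begin{equation}
\sum_ie^{-\bar q_i}K_iK_i^\dagger\le2,\qquad\bar C\le C+1/e,\qquad-\ell\le\bar C\le\ell .
\label{eq:clip}
\end{equation}

\emph{Parameters.} The flag has energies $0$ and $\Gamma$, so it starts at $1$ with probability $\eta=1/(1+e^\Gamma)$. Let $g_s=(1+\sum_ie^{-\bar q_i-\Delta_s})^{-1}$ be the Gibbs probability of level $0$ of cell $s$. Choose
\[
\Delta_1=\ln\big[7(1/\epsilon+\ell)\big],\qquad\Delta_{s+1}=\Delta_s+g_s .
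\]
Then $0<g_1\le g_s<1$ and $\Delta_s\to\infty$. Since $g\le1.6(1-e^{-g})$ on $[0,1]$, a telescoping sum gives
\begin{equation}
\sum_s2g_se^{-\Delta_s}\le\kappa\equiv3.2\,e^{-\Delta_1}.
\label{eq:kappa}
\end{equation}
Also $g_s\Delta_s+(1-g_s)(\Delta_{s+1}+1)=\Delta_s+1-g_s^2$. So downward induction from $k=N+1$ gives
\begin{equation}
\sum_{s=k}^Ng_s\Delta_s\prod_{k\le j<s}(1-g_j)\le\Delta_k+1 .
\label{eq:ramp}
\end{equation}

\emph{One collision.} Fix $s$. Let $H_s$ and $\gamma_s$ be the Hamiltonian and Gibbs state of the cell, and let $E_i=\bar q_i+\Delta_s$. Let $V=\sum_iK_i\otimes\ket i$, which is an isometry, and let $\Pi=VV^\dagger$. Note that $V^\dagger H_sV=\bar C+\Delta_s$.

Suppose that the flag is $0$ and the processor has the unnormalized state $X$. With probability $1-g_s$ nothing happens. With probability $g_s$ the flag becomes $1$, the state becomes $\pi(X)$, and the cell gains energy $\tr X(\bar C+\Delta_s)$.

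Suppose instead that the flag is $1$. For a vector $\chi$ of the processor and cell, the collision acts as
\[
\ket1\otimes\chi\;\mapsto\;\ket1\otimes(1-\Pi)\chi+\ket0\otimes V^\dagger\chi\otimes\ket0 .
\]
If the cell starts in level $0$, the second term vanishes. If it starts in any other level, the two terms have orthogonal supports on the cell. So the flag remains diagonal once the cell is traced out, also in the presence of a reference system. The part of $X$ that returns to flag $0$ is
\[
X^\leftarrow=V^\dagger(X\otimes\gamma_s)V=g_s\sum_ie^{-E_i}K_i^\dagger XK_i .
\]
Its trace is $\tr Y_sX$, where $Y_s=g_s\sum_ie^{-E_i}K_iK_i^\dagger\le2g_se^{-\Delta_s}$ by \erf{eq:clip}. The part that stays at flag $1$ is
\begin{equation}
\tr_{\rm cell}\big[(1-\Pi)(X\otimes\gamma_s)(1-\Pi)\big]=X-Y_sX-XY_s+\pi(X^\leftarrow).
\label{eq:stay}
\end{equation}
The returning part leaves the cell at energy $0$. Expanding $(1-\Pi)(X\otimes\gamma_s)(1-\Pi)$ in the same way, and using $-E_i\le\ell-\Delta_s$, the energy gained by the cell is
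\begin{equation}
-2g_s\sum_iE_ie^{-E_i}\tr(K_iK_i^\dagger X)+\tr X^\leftarrow(\bar C+\Delta_s)\;\le\;(3\ell-\Delta_s)\tr X^\leftarrow .
\label{eq:backheat}
\end{equation}

\emph{Error.} Compare the device with a process that acts in the same way on flag $0$ and does nothing on flag $1$. By \erf{eq:stay} and the formula for $X^\leftarrow$, their $s$th steps differ by at most $4\|Y_s\|$ in diamond norm, as maps on flag-diagonal states. Put $u=\prod_{s\le N}(1-g_s)$. The comparison process applies $\pi$ with probability $(1-\eta)(1-u)$, and otherwise it applies the identity. By the triangle inequality and \erf{eq:kappa}, the error of the device is at most
\[
2\kappa+\eta+u\le\tfrac{32}{35}\epsilon+\eta+u .
\]

\emph{Heat.} Fix an input $\rho$, and let $b_k$ be the probability that returns to flag $0$ in collision $k$. Then $b_k\le2g_ke^{-\Delta_k}$. At any time, the flag-$0$ part of the state is the sum of a multiple of $\rho$ that has never jumped and the remnants of the parts returned earlier. By \erf{eq:ramp}, the forward jumps of the first of these deliver heat at most
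\[
(1-\eta)(1-u)\tr\rho\bar C+\Delta_1+1\;\le\;\tr\rho\bar C+(\eta+u)\ell+\Delta_1+1 .
\]
The next forward jump of the part returned in collision $k$ delivers at most $b_k(\ell+\Delta_{k+1}+1)\le b_k(\ell+\Delta_k+2)$. Adding \erf{eq:backheat} cancels $\Delta_k$. So all the remaining heat delivered to the cells is at most
\[
(4\ell+2)\sum_kb_k\le(4\ell+2)\kappa\le12.8/7 .
\]

Finally, let $p_s$ be the probability of flag $0$ just before collision $s$. After the flip in step (III), the flag has gained energy at most $\Gamma p_{N+1}$. Since $p_{s+1}\le(1-g_1)p_s+2e^{-\Delta_s}$, we have $p_{N+1}\to0$ as $N\to\infty$, uniformly in $\rho$. Altogether,
\[
\tr\rho Q\le\tr\rho C+\ln(1/\epsilon+\ell)+\big[1/e+\ln7+1+12.8/7\big]+(\eta+u)\ell+\Gamma p_{N+1}.
\]
The bracket is less than $5.2$. Choose first $\Gamma$ and then $N$ so large that $\eta+u\le3\epsilon/35$ and the last two terms total less than $0.8$. These choices do not depend on $\rho$, so \erf{eq:device} follows.

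\section{Derivation of Eq. 7 of the main text}

The lower bound is \erf{eq:converse}, applied to the channel that the device actually runs.

For the upper bound, note first that $-\ell\le\Omega\le\ell$ for every channel and state. Indeed, by \erf{eq:traces} the prices $q_i=\ell$ are always allowed, and every ideal implementation has $\E\,e^{-q}\le d$, hence $\E\,q\ge-\ell$. Also $\Omega$ is convex in the channel, because two ideal implementations can be merged after scaling their Kraus operators by $\sqrt{1-t}$ and $\sqrt t$.

Now let $\frac12\|\pi'-\pi\|_\diamond\le\epsilon$. Put $t=1/(1+2\ell)$ and $\pi''=(1-t)\pi'+t\pi$. Then $\frac12\|\pi''-\pi\|_\diamond\le(1-t)\epsilon$, and
\[
\Omega(\pi'',\rho)\le\Omega(\pi',\rho)+2t\ell\le\Omega(\pi',\rho)+1 .
\]
Apply \erf{eq:device} to $\pi''$ with error $t\epsilon$, and use $1/(t\epsilon)+\ell\le(1+3\ell)/\epsilon$. Taking the infimum over posteriors and over $\pi'$ gives \erf{eq:main}.

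\section{Derivation of Eq. 8 of the main text}

The example is a Schur multiplier, a class used by Haagerup and Musat~\cite{hm} to construct unital channels that no maximally mixed bath can implement. Here we need a quantitative bound that holds for every Gibbs bath.

Let $r=\lceil1/\epsilon\rceil$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb C^r$. Label an orthonormal basis $\{\ket x\}$ of the processor by the $r^2$ unit vectors $x=e_j$ and $x=(e_j+\alpha e_k)/\sqrt2$, where $j<k$ and $\alpha\in\{1,\mathrm i\}$. Put
\[
K_j=\sum_xx_j\proj x,\qquad\rho=\frac1r\sum_j\proj{e_j}.
\]
The prices $q_j=0$ satisfy \erf{eq:kraft}, and $\pi(\rho)=\rho$. So $\Omega(\pi,\rho)=0$, by the inequality $\Omega\ge L$ proved in the next section. Since $d\le4/\epsilon^2$, we have $\epsilon\ell\le2\epsilon\ln(2/\epsilon)\le4/e$. The upper bound in \erf{eq:sharp} therefore follows from \erf{eq:device}.

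\emph{Two tests.} Take any device with error at most $\epsilon$. Define contractions $T_x=\bra xU\ket x$ on the bath. Put $\Lambda_x=1-T_x^\dagger T_x$ and $\|Y\|_\gamma^2=\tr\gamma Y^\dagger Y$. The channel $\pi$ fixes $\proj x$, so $\tr\gamma\Lambda_x\le\epsilon$. As $0\le\Lambda_x\le1$, this gives $\|\Lambda_x\|_\gamma\le\sqrt\epsilon$.

Next let $x=e_j$, $y=e_k$ and $z=(x+\alpha y)/\sqrt2$, with $j<k$. Prepare a reference and the processor in $(\sqrt2\ket{zz}-\ket{xx}-\alpha\ket{yy})/2$, and test the output for $(\ket{zz}+\ket{xx}+\ket{yy})/\sqrt3$. Under $\pi$ the test never succeeds, because $\sqrt2z-x-\alpha y=0$. Under the device it succeeds with probability $\|D\|_\gamma^2/12$, where $D=\sqrt2T_z-B$ and $B=T_x+\alpha T_y$. Hence $\|D\|_\gamma\le\sqrt{12\epsilon}$. With $M=T_x^\dagger T_y$, expanding $2T_z^\dagger T_z=(B+D)^\dagger(B+D)$ gives
\begin{equation}
\alpha M+\bar\alpha M^\dagger=\Lambda_x+\Lambda_y-2\Lambda_z-B^\dagger D-\sqrt2\,D^\dagger T_z .
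\label{eq:polar}
\end{equation}

\emph{Energy shells.} For each integer $h$, let $P_h$ project onto the eigenvalues of $\gamma$ in $(e^{-h-1},e^{-h}]$. Using the Hilbert--Schmidt norm, define a seminorm by
\[
|Y|_*^2=\sum_he^{-h-1}\|P_hYP_h\|_2^2 .
\]
Then $|Y|_*=|Y^\dagger|_*\le\|Y\|_\gamma$. Since $\|B\|\le2$, the right side of \erf{eq:polar} has seminorm at most $[4+(2+\sqrt2)\sqrt{12}\,]\sqrt\epsilon\le16\sqrt\epsilon$. Combining $\alpha=1$ and $\alpha=\mathrm i$ gives $|M|_*\le16\sqrt\epsilon$. Also $|T_x^\dagger T_x|_*\le1$. So the operators $A_h=r^{-1}\sum_jT_{e_j}P_hT_{e_j}^\dagger$ obey
\[
\sum_he^{-h}\|A_h\|_2^2=\frac e{r^2}\sum_{j,k}|T_{e_j}^\dagger T_{e_k}|_*^2\le e\,(1/r+256\epsilon)\le257e\epsilon .
\]

\emph{The distribution of heat.} Feed in a uniformly random $\ket{e_j}$. Measure the bath energy before and after, and let $q$ be the increase, so that $\E\,q=\tr\rho Q$. Let $\mathcal A$ be the event that the processor is found in its initial basis state. It fails with some probability $\theta\le\epsilon$. Let $p(n)$ be the probability that $\mathcal A$ occurs and the shell index rises by $n$; in that case $q>n-1$. By the Cauchy--Schwarz inequality and $\sum_he^{-h}\tr P_{h+n}\le e^{n+1}$,
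\[
p(n)\le\sum_he^{-h}\tr(P_{h+n}A_h)\le\big(257\epsilon\,e^{n+2}\big)^{1/2}=e^{(n-n_0)/2},
\qquad n_0\equiv\ln\frac1{257\epsilon}-2 .
\]
The function $te^{-t/2}$ is unimodal on $t\ge0$, with integral $4$ and maximum $2/e$. So $\sum_{n<n_0}(n_0-n)p(n)\le4+2/e$. Since $\theta(n_0-1)\le\epsilon\ln(1/\epsilon)\le1/e$,
\[
\E[q\,1_{\mathcal A}]\ge(1-\theta)(n_0-1)-4-2/e\ge n_0-5-3/e .
\]
On the complement, $\E\,e^{-q}\le d$ and Jensen's inequality give $\E[q\,1_{\mathcal A^c}]\ge-\theta\ln(d/\theta)\ge-5/e$. Therefore $\E\,q\ge\ln(1/\epsilon)-\ln257-7-8/e>\ln(1/\epsilon)-16$.

\section{Derivation of Eqs. 9 and 10 of the main text}

Diagonalize $\rho=\sum_a\lambda_a\proj a$ and $\pi(\rho)=\sum_b\mu_b\proj b$. Given an ideal implementation, put $k_{iab}=\bra bK_i\ket a$ and
\[
P(i,a,b)=\lambda_a|k_{iab}|^2,\qquad\tilde P(i,a,b)=\mu_be^{-q_i}|k_{iab}|^2 .
\]
Then $P$ is a probability distribution with marginals $\lambda$ and $\mu$, and $\sum\tilde P\le1$ by \erf{eq:kraft}. Using $\ln t\ge2(1-t^{-1/2})$,
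\begin{equation}
\Sigma\equiv\tr\rho C-L(\pi,\rho)=\sum P\ln\frac P{\tilde P}\ge\sum\Big(\sqrt P-\sqrt{\tilde P}\Big)^2\ge0 .
\label{eq:hellinger}
\end{equation}
So $\Omega\ge L$. If $\pi^c(\sigma)=\pi^c(\rho)$, then $\tr\rho C=\tr\sigma C\ge L(\pi,\sigma)$. This proves \erf{eq:chain}.

Now assume that $\rho$ and $\pi(\rho)$ have full rank. The operator $R=\rho^T\otimes\pi(\rho)^{-1}$ has eigenvectors $\ket{\bar a}\otimes\ket b$, where the bar denotes complex conjugation. Its eigenvalues are $r_{ab}^2$, with $r_{ab}=(\lambda_a/\mu_b)^{1/2}$. In this basis $J_{ab,a'b'}=\sum_ik_{iab}\overline{k_{ia'b'}}$. \erf{eq:hellinger} says that
\[
\sum_{i,a,b}\mu_b|k_{iab}|^2\big(r_{ab}-e^{-q_i/2}\big)^2\le\Sigma .
\]
Write $r_{ab}-r_{a'b'}=(r_{ab}-e^{-q_i/2})-(r_{a'b'}-e^{-q_i/2})$. The Cauchy--Schwarz inequality and $\sum_i|k_{iab}|^2\le1$ then give
\[
|J_{ab,a'b'}|\,|r_{ab}-r_{a'b'}|\le2\big(\Sigma/\min\nolimits_b\mu_b\big)^{1/2}.
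\]
If $\Omega=L$, then $\Sigma$ can be made arbitrarily small, so $[J,R]=0$.

Conversely, suppose that $[J,R]=0$. Choose the $\ket{K_i}$ to be joint eigenvectors of $J$ and $R$, and let $e^{-q_i}$ be the corresponding eigenvalues of $R$. Then $\pi(\rho)^{-1/2}K_i\rho^{1/2}=e^{-q_i/2}K_i$. So \erf{eq:kraft} holds with equality and $P=\tilde P$, which gives $\Sigma=0$.

\section{Derivation of Eq. 11 of the main text}

Let $\sigma$ attain $F(\pi,\rho)$. Take an ideal implementation of a channel $\pi'$ with $\|\pi'-\pi\|_\diamond\le2\epsilon$. By the continuity theorem for Stinespring dilations~\cite{ksw}, $\pi$ and $\pi'$ have dilating isometries $V$ and $V'$, with a common environment, such that $\|V-V'\|\le\sqrt{2\epsilon}$. The branch probabilities of the implementation are the outcome probabilities of a measurement on the environment of $V'$. Under $V$, the inputs $\rho$ and $\sigma$ give the same environment state. So the branch distributions for $\rho$ and $\sigma$ are within total variation distance $2\sqrt{2\epsilon}$. Since $|\bar q_i|\le\ell$, \erf{eq:clip} gives
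\[
\tr\rho C\ge\tr\rho\bar C-1/e\ge\tr\sigma\bar C-4\sqrt{2\epsilon}\,\ell-1/e .
\]
Again by \erf{eq:clip}, the prices $\bar q_i+\ln2$ satisfy \erf{eq:kraft}. So $\tr\sigma\bar C\ge L(\pi',\sigma)-\ln2$ by \erf{eq:hellinger}. Finally, states within trace distance $\epsilon$ have entropies within $\epsilon\ell+\ln2$~\cite{audenaert}, so $L(\pi',\sigma)\ge F(\pi,\rho)-\epsilon\ell-\ln2$. Now use $4\sqrt{2\epsilon}+\epsilon\le7\sqrt\epsilon$ and $2\ln2+1/e<2$.

\section{Derivation of Eq. 12 of the main text}

Every Kraus family of this channel has the form $K_i=\sum_xa_{ix}\ket{\psi_x}\bra x$, with $\sum_i|a_{ix}|^2=1$. Put $\omega_x=\sum_ie^{-q_i}|a_{ix}|^2$. By Jensen's inequality the expected work on input $x$ is at least $-\ln\omega_x$. Equality holds for the two-branch family $K_x=\ket{\psi_x}\bra x$, $q_x=-\ln\omega_x$. In both cases \erf{eq:kraft} reads $\sum_x\omega_x\proj{\psi_x}\le1$. Passing to the Gram matrix of the vectors $\sqrt{\omega_x}\ket{\psi_x}$, this is equivalent to $\omega_0,\omega_1\le1$ and $(1/\omega_0-1)(1/\omega_1-1)\ge c^2$. The optimum saturates the last constraint, so $1/\omega_0=1+ct$ and $1/\omega_1=1+c/t$ for some $t>0$.

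\section{Derivation of Eq. 14 of the main text}

If $\pi^c(\sigma)=\pi^c(\rho)$, the same holds for their tensor powers. Hence $F(\pi^{\otimes n},\rho^{\otimes n})\ge nF(\pi,\rho)$. By Eqs.~\eqref{eq:main} and~\eqref{eq:robust}, a device with error at most $\epsilon_n$ has $\tr\rho^{\otimes n}Q_n\ge nF(\pi,\rho)-7\sqrt{\epsilon_n}\,n\ell-2$. This is the lower bound.

For the upper bound I use conditional typical projectors, as in~\cite{fbb,faist26}, written in terms of universal states~\cite{hayashi}. The difference from~\cite{faist26} is that the price is set by a measurement of the environment alone, which cannot disturb the channel. Fix a dilating isometry $V:\mathbb C^d\to B\otimes E$ of $\pi$, where $B$ is the output. Let $D=\dim(B\otimes E)$ and $\delta=n^{-1/3}$, and abbreviate $L(\sigma)=L(\pi,\sigma)$. Call a quantity \emph{negligible} if it is $O(e^{-cn^{1/3}})$ for some $c>0$, uniformly in the state being considered.

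\emph{Typical projectors.} Let $\zeta=\int\xi^{\otimes n}d\xi$, integrated over states on $B\otimes E$ with the Hilbert--Schmidt measure, and let $\zeta_B=\tr_{E^n}\zeta$. I use the following fact~\cite{ckr}, valid in any dimension $D$: every permutation-invariant state on $n$ copies is at most $(n+1)^{D^2}\zeta$. In particular $\zeta$ and $\zeta_B$ are positive definite. Each commutes with all $n$th tensor powers of unitaries on its space. By Schur--Weyl duality, each therefore commutes with all permutation-invariant operators on its space. So $\zeta$ commutes with $\zeta_B\otimes1$, and both commute with every permutation-invariant operator on $E^n$.

Let $P_w$ project onto the subspace where $\ln\zeta_B-\ln\zeta\le nw$. Then $P_w\le e^{nw}\zeta_B^{-1/2}\zeta\,\zeta_B^{-1/2}$, and so
\begin{equation}
\tr_{E^n}P_w\le e^{nw}.
\label{eq:size}
\end{equation}

For a state $\sigma$ put $\xi=V\sigma V^\dagger$, and measure the commuting operators $\zeta$ and $\xi^{\otimes n}$ in the state $\xi^{\otimes n}$. The ratio of the two outcomes is at least $(n+1)^{-D^2}$ and has mean at most $1$. By Markov's inequality, its logarithm lies in $[-n\delta,n\delta]$ except with negligible probability. The outcome of $-\ln\xi^{\otimes n}$ is a sum of $n$ IID variables $X\ge0$, with mean $S(\sigma)$ and $\E\,e^{X/2}\le\sqrt D$. By Bernstein's inequality it is within $n\delta$ of $nS(\sigma)$, except with negligible probability. So $-\ln\zeta$ is within $2n\delta$ of $nS(\sigma)$, with the same proviso. Since $\pi(\sigma)^{\otimes n}\le(n+1)^{D^2}\zeta_B$, the same argument puts $-\ln\zeta_B$ within $2n\delta$ of $nS(\pi(\sigma))$. As $\zeta$ and $\zeta_B$ commute, a union bound shows that
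\begin{equation}
\tr\xi^{\otimes n}\big(1-P_{L(\sigma)+4\delta}\big)\ \text{ is negligible.}
\label{eq:typical}
\end{equation}

\emph{Setting the price.} Fix an informationally complete measurement on $E$ with finitely many outcomes. Let $\nu(\sigma)$ be its outcome distribution when the input is $\sigma$. Thus $\nu(\sigma)=\nu(\rho)$ exactly when $\pi^c(\sigma)=\pi^c(\rho)$. Apply it to each copy of $E$, and keep only the vector $f$ of outcome frequencies. This defines permutation-invariant effects $M_f$ on $E^n$, which commute with every $P_w$. Their number $t_n$ is polynomial in $n$. By Hoeffding's inequality, on input $\sigma^{\otimes n}$ we have $\|f-\nu(\sigma)\|_\infty\le\delta$ except with negligible probability. Put
\[
w_f=4\delta+\max\{L(\sigma):\|f-\nu(\sigma)\|_\infty\le\delta\},
\]
with $w_f=0$ if the set is empty. Define
\[
\tilde V=\sum_f\ket f\otimes M_f^{1/2}V^{\otimes n},\qquad
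\Pi=\sum_f\proj f\otimes P_{w_f},\qquad
Z=\tilde V^\dagger(1-\Pi)\tilde V .
\]
Then $\tilde V$ is a dilating isometry of $\pi^{\otimes n}$, whose environment consists of $f$ and $E^n$.

Whenever $\|f-\nu(\sigma)\|_\infty\le\delta$, we have $M_f(1-P_{w_f})\le M_f(1-P_{L(\sigma)+4\delta})$. So by \erf{eq:typical}, $\tr\sigma^{\otimes n}Z$ is negligible. The operator $Z$ is positive and permutation-invariant, so its norm is attained on a permutation-invariant state. The fact quoted above, now used in dimension $d$, gives
\[
\|Z\|\le(n+1)^{d^2}\max_\sigma\tr\sigma^{\otimes n}Z\longrightarrow0 .
\]

\emph{The implementation.} Let $\pi_n$ be the channel that applies $\tilde V$, measures $\{\Pi,1-\Pi\}$, and discards the outcome and the environment. It differs from $\pi^{\otimes n}$ only by two cross terms, so $\frac12\|\pi_n-\pi^{\otimes n}\|_\diamond\le\|Z\|^{1/2}\to0$.

For the outcome $\Pi$, take the Kraus operators $\bra jP_{w_f}M_f^{1/2}V^{\otimes n}$, with $j$ ranging over a basis of $E^n$, and give them the price $nw_f+\ln(2t_n)$. Since $M_f^{1/2}(VV^\dagger)^{\otimes n}M_f^{1/2}\le1$, \erf{eq:size} shows that together they contribute at most $1/2$ to the left side of \erf{eq:kraft}. Give all Kraus operators of the other outcome the price $n\ell+\ln2$. By \erf{eq:traces} they also contribute at most $1/2$. This is an ideal implementation of $\pi_n$, and it was chosen without reference to any user.

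All of its prices are $O(n)$ in absolute value. On input $\rho^{\otimes n}$, with probability tending to $1$, the outcome is $\Pi$ and $\|f-\nu(\rho)\|_\infty\le\delta$. In that case
\[
w_f\le4\delta+\max\{L(\sigma):\|\nu(\sigma)-\nu(\rho)\|_\infty\le2\delta\}.
\]
By compactness and the continuity of $L$, the right side tends to $F(\pi,\rho)$. So the expected work is at most $nF(\pi,\rho)+o(n)$. The construction used for \erf{eq:device}, with error $1/n$, turns this implementation into a device at an extra cost of at most $\ln(n+n\ell)+6$ on every input. Together with the lower bound, this proves \erf{eq:rate}.

\end{document}
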